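# Unless P = NP, Mean Field Theory Has the Optimal Worst-Case Error in Norm-Bounded Two-Layer Sigmoid Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately log-likelihoods can be estimated in polynomial time in two-layer sigmoid belief networks whose visible units have incoming weight vectors of Euclidean norm at most $\rho$. Evaluated at the solution of a convex program, the mean field bound of Saul, Jaakkola and Jordan is within a factor $e^{\rho^2/8}$ of the log-likelihood, for every network size and all evidence. For every $\rho>0$, it is NP-hard to guarantee any smaller constant factor. The corresponding threshold for absolute error is $\ln\cosh(\rho/4)$ per visible unit, compared with $\rho^2/32$ for their bound. With three layers and the same norm constraint, no constant factor can be guaranteed in polynomial time unless P = NP.

## 1. Introduction

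Sigmoid belief networks (Neal, 1992) explain binary observations by binary hidden causes. To train such a network, or to use it as a classifier, one needs the likelihood of the evidence, which is a sum over exponentially many hidden states. Saul, Jaakkola and Jordan (1996) replaced this sum by a tractable lower bound. They made two approximations: a factorized distribution stands in for the posterior, and an inequality of Seung (1995) bounds the one average that has no closed form. On small random networks their mean relative error in log-likelihood was 1.6%.

Those authors noted that general hardness results (Cooper, 1990; Dagum & Luby, 1993) preclude a guarantee for all networks, and they expected richer approximations to do better. Many have followed, including tractable substructures (Saul & Jordan, 1996), mixtures (Jaakkola & Jordan, 1998), and higher order expansions (Bhattacharyya & Keerthi, 2001). How much can such refinements gain in the worst case?

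To pose this question we must limit the strength of the weights, and an experiment of Jaakkola and Jordan (1996) suggests how. They compared the mean field bound with an upper bound in random $n\times n$ two-layer networks. The relative gap was insensitive to $n$ once the standard deviation of the weights was scaled by $1/\sqrt n$. This scaling fixes the Euclidean norm of the weights entering each unit.

We answer the question exactly for two-layer networks in which these norms are at most $\rho$. With its parameters chosen by a convex program, the mean field bound has relative error at most $e^{\rho^2/8}-1$. Unless P = NP, no polynomial-time method guarantees a smaller constant. At $\rho=1$, for instance, an error of 13.4% is attainable and an error of 13.3% is NP-hard.

This is a case of a more general statement. Consider any worst-case guarantee on these networks that combines a relative error with an absolute error per visible unit. Either the factorized approximation attains it to arbitrary precision in polynomial time, or attaining it is NP-hard. In the latter case it requires nearly exponential time under the exponential time hypothesis.

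Earlier analyses of variational approximations give rates of convergence or orders of magnitude. Kearns and Saul (1998) treated two-layer networks with $N$ causes and weights of order $1/N$, a regime in which $\rho\to0$. For Ising models on $n$ spins, Jain, Koehler and Risteski (2019) bounded the mean field error by $3n^{2/3}\|J\|_F^{2/3}$, which is tight up to a constant factor. Under Gap-ETH, they also showed that mean field theory and subexponential-time algorithms achieve error $o(n)$ in the same regime. In our setting the error does not vanish, and we identify the best constant at every coupling strength. We know of no earlier exact threshold of this kind for sigmoid belief networks.

Section 2 reviews the networks and their mean field bounds. Section 3 derives the guarantees, and section 4 proves our main result, that they cannot be improved. Section 5 examines other solutions of the mean field equations and networks with three layers. Section 6 discusses the scope of the results. The proofs for section 5 are in the appendices.

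## 2. Two-Layer Networks

A two-layer network has $N$ independent hidden units $S_j\in\{0,1\}$, each with its own bias, and $K\ge1$ visible units. Given the hidden units, the visible units are independent, and the $i$th is active with probability $\sigma(z_i)=1/(1+e^{-z_i})$, where $z_i=\sum_jJ_{ij}S_j+h_i$. Let $\mathcal N_\rho$ be the class of such networks with

$$\sum_jJ_{ij}^2\le\rho^2\qquad\text{for every }i. \tag{1}$$

The size, connectivity and biases are unrestricted.

The evidence $V$ instantiates the visible units. Complementing a visible unit amounts to changing the sign of $z_i$, which preserves eq. (1). We may therefore assume that all the visible units are instantiated to zero. The negative log-likelihood, or free energy, is then

$$F=-\ln P(V)=-\ln\sum_SP(S)\,e^{-\sum_if(z_i)},\qquad f(z)=\ln(1+e^z). \tag{2}$$

The function $f$ is positive, increasing, convex and 1-Lipschitz. It also satisfies

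$$f(z+t)\le e^tf(z)\quad(t\ge0),\qquad f(z)=\max_{0\le\phi\le1}\,[H(\phi)+\phi z], \tag{3}$$

where $H$ is the binary entropy in nats. The first property follows from $f'\le f$.

Let $\langle\cdot\rangle$ denote an average over independent hidden units with means $\mu_j$. Let $D(\mu)\ge0$ be the Kullback-Leibler divergence of this distribution from the prior. The factorized approximation to $F$ is

$$M(\mu)=D(\mu)+\sum_i\langle f(z_i)\rangle. \tag{4}$$

Saul et al. bound each average $\langle f(z_i)\rangle$ from above by

$$g_i(\mu,\xi_i)=\xi_i\langle z_i\rangle+\ln\left\langle e^{-\xi_iz_i}+e^{(1-\xi_i)z_i}\right\rangle. \tag{5}$$

After optimizing the parameters $\xi_i$, their lower bound on $\ln P(V)$ is $-B(\mu)$, where

$$B(\mu)=D(\mu)+\sum_i\min_{0\le\xi_i\le1}g_i(\mu,\xi_i). \tag{6}$$

This combines their eqs. (16) and (20). Complementing a visible unit exchanges $\xi_i$ with $1-\xi_i$ and leaves $B$ unchanged. For every $\mu$ we have $F\le M(\mu)\le B(\mu)$, and the relative error reported in their experiments is $B/F-1$.

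For $a\ge1$ and $b\ge0$, we say that an algorithm has the *guarantee* $(a,b)$ if its output $\hat F$ satisfies

$$F\le\hat F\le aF+bK \tag{7}$$

for every network in $\mathcal N_\rho$ and all evidence. In statements about running time, the parameters are rational, and the size of the input is its length in bits plus the magnitude of the largest bias.

## 3. Mean Field Guarantees

Neither $M$ nor $B$ need be convex, so we choose the means in another way. Write $m_i=\langle z_i\rangle$, and consider the convex function obtained by ignoring the fluctuations in each input:

$$C(\mu)=D(\mu)+\sum_if(m_i). \tag{8}$$

Let $\mu^\circ$ minimize $C$ over $[0,1]^N$.

The free energy equals the divergence of the true posterior from the prior, plus the posterior average of $\sum_if(z_i)$. If $\mu^*$ is the vector of posterior means, the first term is at least $D(\mu^*)$ by subadditivity of entropy. The second is at least $\sum_if(m_i(\mu^*))$ by Jensen's inequality. Hence

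$$C(\mu^\circ)\le F\le M(\mu^\circ)\le B(\mu^\circ). \tag{9}$$

The first inequality is the dual form of the likelihood upper bound of Jaakkola and Jordan (1996). To obtain guarantees, we compare the other terms with $C$ one unit at a time.

Drop the index $i$, and let $\Lambda(t)=\ln\langle e^{t(z-m)}\rangle$. By eqs. (5) and (3),

$$g=\ln\left[e^{\Lambda(-\xi)}+e^{m+\Lambda(1-\xi)}\right]=\max_\phi\Big[H(\phi)+\phi m+(1-\phi)\Lambda(-\xi)+\phi\Lambda(1-\xi)\Big]. \tag{10}$$

Hoeffding's (1963) lemma gives $\Lambda(t)\le t^2\rho^2/8$. Taking $\xi=0$, we find

$$\min_\xi g\le f(m+\rho^2/8)\le e^{\rho^2/8}f(m). \tag{11}$$

For absolute error it pays to adjust $\xi$. The last bracket in eq. (10) is at most

$$H(\phi)+\phi m+\frac{\rho^2}{8}\left[(1-\phi)\xi^2+\phi(1-\xi)^2\right].$$

This is concave in $\phi$ and convex in $\xi$, so we may exchange the minimum and the maximum. At $\xi=\phi$ the term in square brackets is $\phi(1-\phi)\le1/4$. Thus

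$$\min_\xi g\le f(m)+\rho^2/32. \tag{12}$$

The exact average obeys a better bound. Write $f(z)=\ln2+z/2+\psi(z^2)$, where $\psi(u)=\ln\cosh(\sqrt u/2)$. The function $\psi$ is increasing and concave, a fact that underlies the quadratic bound of Jaakkola and Jordan (2000). Since $\psi(0)=0$, it is also subadditive. The variance $v$ of $z$ is at most $\rho^2/4$, so

$$\langle f(z)\rangle-f(m)\le\psi(m^2+v)-\psi(m^2)\le\psi(v)\le\ln\cosh(\rho/4). \tag{13}$$

More generally, call a pair $(a,b)$ with $a\ge1$ and $b\ge0$ *admissible* if

$$\langle f(z)\rangle\le af(\langle z\rangle)+b \tag{14}$$

for every input $z=h+\sum_jJ_jS_j$ with $\sum_jJ_j^2\le\rho^2$. Here the $S_j$ are any finite number of independent binary variables, with any means. Admissibility is thus a property of a single unit. Summing these inequalities over the visible units, and using $D\ge0$ and eq. (9), we obtain the following.

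**Theorem 1.** *For every network in $\mathcal N_\rho$ and all evidence,*

$$B(\mu^\circ)\le e^{\rho^2/8}F,\qquad B(\mu^\circ)\le F+K\rho^2/32,\qquad M(\mu^\circ)\le F+K\ln\cosh(\rho/4).$$

*Moreover, $M(\mu^\circ)\le aF+bK$ for every admissible pair $(a,b)$.*

For any fixed $\epsilon>0$, these guarantees can be met in polynomial time up to a factor $1+\epsilon$. The ellipsoid method (Grötschel, Lovász, & Schrijver, 1988) minimizes $C$ to exponentially small absolute error. Since $C\ge f(-|h_1|-\rho\sqrt N)$, this also gives small relative error, and the comparisons above hold at any approximate minimizer.

Evaluating $B$ then takes $K$ convex minimizations in one variable. To evaluate $M$, round the weights to multiples of $\delta/N$, so that each $z_i$ takes polynomially many values, and compute its distribution by successive convolutions. By eq. (3), the rounding changes each average by a factor between $e^{-\delta}$ and $e^\delta$. Multiplying the result by $e^\delta$ restores a valid bound.

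## 4. Hardness

The analysis above gives up the full difference between $\langle f(z)\rangle$ and $f(\langle z\rangle)$ at every unit. One might expect a method that models correlations to recover part of it. We now show that, in the worst case, recovering any fixed part is NP-hard.

Suppose that $(a,b)$ is not admissible. Then there is an input

$$z=m+\sum_{j=1}^kJ_j(S_j-\mu_j),\qquad\sum_jJ_j^2\le\rho^2,$$

where $S_j$ has mean $\mu_j$, such that $A=\langle f(z)\rangle$ exceeds $af(m)+b$. By continuity we may take $m$, $J_j$ and $\mu_j$ to be rational. Fix $\epsilon$, the reciprocal of a positive integer, with

$$a\,[f(m)+2\epsilon]+b\,(1+\epsilon)<A-\epsilon. \tag{15}$$

The idea is to replace each parent $S_j$ by a pool of hidden units. Let $y_j$ be the fraction of active units in the $j$th pool. Pick one unit at random from each pool, and center it by its own pool's average. The resulting input has average cost

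$$\Phi(y)=\mathbb E\,f\Big(m+\sum_jJ_j(S_j-y_j)\Big),$$

where the $S_j$ are now independent with means $y_j$. Two properties of $\Phi$ will matter:

$$\Phi(y)=f(m)\ \text{ if }y\in\{0,1\}^k,\qquad\Phi(y)\ge A-2\rho\sum_j|y_j-\mu_j|. \tag{16}$$

The second follows from $\Phi(\mu)=A$ by coupling the two sets of binary variables, since $f$ is 1-Lipschitz and $|J_j|\le\rho$. We will make it hard to tell whether the pools can all be unanimous, or whether their averages must stay near $\mu$.

Our source of hardness is label cover. An instance is a bipartite graph with edge set $E$ and no isolated vertices, a set of labels $\{1,\dots,L\}$, and a map $\pi_e$ on the labels for each edge $e=(u,v)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $v$. We use the following result (Raz, 1998; the size bound is due to Moshkovitz & Raz, 2010).

> For every $\eta>0$ there are a constant $L$ and a polynomial-time reduction from 3SAT formulas of size $s$ to label cover instances with $s^{1+o(1)}$ edges, with the following property. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\eta$ of the edges.

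Choose $\eta\in(0,1)$ with $6\rho k\sqrt\eta\le\epsilon$, and take the corresponding $L$. Let $d$ be a common denominator of the $\mu_j$. For $\omega\in\{1,\dots,d\}^L$, let $I_j(\omega)$ be the set of labels $\beta$ with $\omega_\beta\le d\mu_j$. When $\omega$ is uniformly random, this set contains each label independently with probability $\mu_j$. Finally, fix integers

$$q=2+L+kd^L,\qquad\lambda\ge\frac{2qA}{\epsilon\eta},\qquad R\ge\frac{\lambda^2(L+1)}{\rho^2},\qquad Z=d^LR^k,\qquad T=\frac{2qZ}{\epsilon}, \tag{17}$$

in this order. All of them depend only on $\rho$, $a$ and $b$.

**The network.** The hidden units have zero bias and are grouped into disjoint pools of size $R$. There is a pool for each vertex $u$ and label $\alpha$, whose active fraction we call $p_{u\alpha}$. There is also a pool for each triple $(e,\omega,j)$, with active fraction $y_{e\omega j}$. To the edge $e=(u,v)$ we attach the $q$ linear equations

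$$\sum_\alpha p_{u\alpha}=1,\qquad\sum_\beta p_{v\beta}=1,\qquad p_{v\beta}=\sum_{\alpha:\,\pi_e(\alpha)=\beta}p_{u\alpha},\qquad y_{e\omega j}=\sum_{\beta\in I_j(\omega)}p_{v\beta}, \tag{18}$$

the third for every $\beta$ and the fourth for every $\omega$ and $j$. Each edge receives two kinds of visible units, all instantiated to zero.

*Constraint units* penalize violations of eq. (18). For each equation, let $r$ be its residual, the left side minus the right. We create $Z$ units with input $\lambda r$ and $Z$ units with input $-\lambda r$, for a total of $2qZ=\epsilon T$ per edge. Each has at most $(L+1)R$ weights of magnitude $\lambda/R$, so eq. (1) holds by the choice of $R$.

*Test units* measure $\Phi$. For each $\omega$, and each way of selecting one unit $S_j$ from each of the pools $(e,\omega,1),\dots,(e,\omega,k)$, we create $2q/\epsilon$ units with input

$$m+\sum_jJ_j(S_j-y_{e\omega j}).$$

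The squared weights of such a unit sum to $(1-1/R)\sum_jJ_j^2\le\rho^2$. There are $T$ test units per edge, and their total contribution to $\sum_if(z_i)$ is exactly $T\,\mathbb E_\omega\Phi(y_{e\omega})$.

Put $K_0=T|E|$. The network lies in $\mathcal N_\rho$ and has $K=(1+\epsilon)K_0$ visible units. Its number of hidden units satisfies

$$N\le(2L+kd^L)R\,|E|\le2qZ\,|E|=\epsilon K_0.$$

**Satisfiable formulas.** Take a labeling that satisfies every edge. Activate the whole pool $(u,\alpha)$ if $u$ has label $\alpha$, and none of it otherwise. The last equation in (18) then prescribes values $y_{e\omega j}\in\{0,1\}$, and we set those pools accordingly.

Every residual vanishes, so each constraint unit costs $\ln2$. Each test unit costs $f(m)$. Keeping only this hidden state in eq. (2) gives

$$F\le N\ln2+\epsilon K_0\ln2+K_0f(m)\le K_0\,[f(m)+2\epsilon]. \tag{19}$$

**Unsatisfiable formulas.** Fix any hidden state. Call an edge *good* if all its residuals have magnitude at most $\eta$. Since $f(x)\ge\max(x,0)$, the constraint units of any other edge cost at least $Z\lambda\eta\ge TA$.

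For each vertex, let $\hat p_u$ be the vector $p_u$ normalized to sum to one, or any probability vector if $p_u=0$. At both ends of a good edge we have $\|\hat p-p\|_1\le\eta$. Label the vertices independently according to $\hat p$. On a good edge, the third equation in (18) shows that $\pi_e$ sends the label of $u$ to $\beta$ with probability at least $\hat p_{v\beta}-3\eta$. The edge is therefore satisfied with probability at least $\|\hat p_v\|_2^2-3\eta$. No labeling satisfies more than $\eta|E|$ edges, so

$$\sum_{(u,v)\text{ good}}\|\hat p_v\|_2^2\le4\eta|E|,\qquad\sum_{(u,v)\text{ good}}\|\hat p_v\|_2\le2\sqrt\eta\,|E|. \tag{20}$$

The second inequality follows from the first by Cauchy-Schwarz.

Now fix a good edge and let $\omega$ be random. The sum $\sum_{\beta\in I_j(\omega)}\hat p_{v\beta}$ has mean $\mu_j$ and standard deviation at most $\frac12\|\hat p_v\|_2$. It differs from $y_{e\omega j}$ by at most $2\eta$. Hence

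$$\mathbb E_\omega|y_{e\omega j}-\mu_j|\le2\eta+\tfrac12\|\hat p_v\|_2.$$

By eq. (16), the test units of this edge cost at least $T\,[A-\rho k(4\eta+\|\hat p_v\|_2)]$.

Adding the contributions of all edges and using eq. (20), we find that $\sum_if(z_i)\ge K_0(A-6\rho k\sqrt\eta)$. This holds for every hidden state, so

$$F\ge K_0\,(A-\epsilon). \tag{21}$$

By eq. (15), an algorithm with guarantee $(a,b)$ distinguishes eq. (19) from eq. (21), and therefore decides 3SAT. Moreover, the network has only $O(|E|)=s^{1+o(1)}$ units. The exponential time hypothesis implies that 3SAT formulas with $s$ clauses cannot be decided in time $2^{o(s)}$ (Impagliazzo, Paturi, & Zane, 2001). We have proved our main result.

**Theorem 2.** *Fix $\rho>0$, $a\ge1$ and $b\ge0$, and suppose that $(a,b)$ is not admissible. Then no polynomial-time algorithm has the guarantee $(a,b)$ on $\mathcal N_\rho$ unless P = NP. Under the exponential time hypothesis, no algorithm with this guarantee runs in time $\exp O\big((N+K)^{1-\delta}\big)$ for any $\delta>0$. Both statements remain true for networks whose fan-in is bounded, and whose parameters lie in a finite set, where the bound and the set depend only on $\rho$, $a$ and $b$.*

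The same reduction excludes randomized polynomial-time methods, such as Gibbs sampling run for polynomially many steps, unless NP $\subseteq$ BPP.

It remains to identify the two pure cases. Take $k$ weights equal to $\rho/\sqrt k$, and means $1/2$. As $m\to-\infty$, the ratio $\langle f(z)\rangle/f(m)$ tends to $\cosh^k\big(\rho/(2\sqrt k)\big)$, which tends to $e^{\rho^2/8}$ as $k\to\infty$. Next take $z=\rho(S_1-\frac12)$, with $S_1$ of mean $1/2$. Then $\langle f(z)\rangle-f(0)=\ln\cosh(\rho/4)$. These examples match eqs. (11) and (13).

**Corollary.** *The pair $(a,0)$ is admissible exactly when $a\ge e^{\rho^2/8}$, and $(1,b)$ is admissible exactly when $b\ge\ln\cosh(\rho/4)$. If P $\ne$ NP, these two numbers are the infima of the ratio and of the absolute error per visible unit that can be guaranteed on $\mathcal N_\rho$ in polynomial time.*

The original bound thus leaves no room for improvement in worst-case relative error. In absolute error it is optimal to leading order as $\rho\to0$. At $\rho=2$ the input to a unit can have unit variance, as in Figure 2 of Saul et al. Their guarantee is then $0.125$ per unit, against a threshold of about $0.120$. For large $\rho$ there is more to gain, since $\ln\cosh(\rho/4)$ grows only linearly.

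## 5. Other Solutions and Deeper Networks

In the networks of section 4, the difficulty lies in finding good means. A point mass on the most probable hidden state already brings $B$ within $N\ln2$ of $F$. Could unlimited time spent on the means improve the guarantees for $B$ in Theorem 1? Appendix A shows that it could not. It also shows that evaluating the averages $\langle f(z_i)\rangle$ exactly does not improve the worst ratio.

**Theorem 3.** *Over $\mathcal N_\rho$ and all evidence, the suprema of $\min_\mu M/F$ and $\min_\mu B/F$ both equal $e^{\rho^2/8}$. The supremum of $(\min_\mu B-F)/K$ equals $\rho^2/32$.*

In practice one iterates the mean field equations. By a *solution* of these equations we mean a pair $(\mu,\xi)$ with $\mu\in(0,1)^N$, in which each $\xi_i$ minimizes $g_i(\mu,\cdot)$ and $\mu$ is a stationary point of $D+\sum_ig_i(\cdot,\xi_i)$. The latter condition is eq. (24) of Saul et al. An iteration that starts at $\mu^\circ$ and never worsens the bound retains the guarantees of Theorem 1. Appendix B shows that every solution, however it is reached, has a weaker guarantee of the same form.

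**Theorem 4.** *Consider a network in $\mathcal N_\rho$ with all $|J_{ij}|\le w$, and put $\tilde\rho=2e^w\rho$. For any evidence, every solution of the mean field equations satisfies*

$$B(\mu)\le e^{\tilde\rho^2/8}F,\qquad B(\mu)\le F+K\tilde\rho^2/32.$$

*Conversely, for all $\rho,w>0$ and $a<e^{\rho^2/2}$, some such network and evidence have a solution at which $B$ is locally minimal and exceeds $aF$.*

When the individual weights are small, a poor local optimum can therefore cost a factor of four in the exponent, and no more. Table 1 collects the results.

| estimate | worst ratio $\hat F/F$ | worst error $(\hat F-F)/K$ |
|---|---|---|
| infimum over polynomial-time algorithms, if P $\ne$ NP | $e^{\rho^2/8}$ | $\ln\cosh(\rho/4)$ |
| $B$ at $\mu^\circ$, or at its global optimum | $e^{\rho^2/8}$ | $\rho^2/32$ |
| $B$ at its worst solution, in the limit $w\to0$ | $e^{\rho^2/2}$ | at most $\rho^2/8$ |

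Table 1: Worst-case errors over two-layer networks with incoming weight norms at most $\rho$.

The restriction to two layers is necessary. An intermediate layer can make many weak copies of a cause, and the next layer can pool them into a strong influence without violating eq. (1). Appendix C uses this to prove the following.

**Theorem 5.** *Fix $\rho>0$ and $0<\delta<1$. Consider three-layer networks with $n$ units in all, evidence on the bottom layer, and incoming weight norm at most $\rho$ at every unit. Unless P = NP, no polynomial-time algorithm guarantees $F\le\hat F\le n^{1-\delta}F$ on these networks.*

## 6. Discussion

For norm-bounded two-layer networks, the worst-case accuracy of efficient likelihood estimation is decided by a single unit, through eq. (14). This is also the error that the factorized approximation incurs. Unless P = NP, no tractable family of mixtures, structured distributions or correction terms improves on it in the sense of eq. (7).

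Theorem 1 also bears on learning. Saul et al. observed that maximizing the bound may lower the true likelihood. Suppose that the bound, summed over a training set, is maximized globally over some family of networks in $\mathcal N_\rho$. The true negative log-likelihood of the resulting network on that set is then at most $e^{\rho^2/8}$ times the best in the family.

Our reduction draws on ideas from approximation algorithms. Representing the strategies in a two-prover game by points of a polytope goes back to Feige and Lovász (1992) and Bellare and Rogaway (1995). Testing labels against random subsets is the idea behind the partition systems of Feige (1998). Closest in form is the work of Paccagnan and Gairing (2021) on congestion games, and of Barman, Fawzi and Fermé (2021) on concave coverage, where the exact threshold compares a function with its average under Poisson noise.

Those problems come with explicit combinatorial constraints. In a belief network all hidden states are allowed, and here every unit has the same cost function and a limited weight norm. The pools let weak units enforce constraints. Centering by pool averages lets the network reproduce the gap of any single unit with no increase in norm.

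Our lower bounds concern the worst case. The hard networks have many more visible than hidden units, and their evidence is chosen adversarially. Better guarantees may be possible when the weights leaving each hidden unit are also bounded, or when the evidence is sampled from the network itself. Richer approximations can also be far more accurate on particular networks. We leave the exact thresholds under such additional assumptions open.

## Appendix A. Global Optima

The upper bounds in Theorem 3 follow from Theorem 1. For the lower bounds, take $N$ hidden units with zero bias and put

$$x=\frac{\rho}{\sqrt N}\sum_j\left(S_j-\tfrac12\right).$$

Give half of the $K$ visible units the input $h+x$, and the other half the input $h-x$. Their total cost is $Ku(x)$, where $u(x)=\frac12[f(h+x)+f(h-x)]$ is even and convex. Let $G$ be Gaussian with mean zero and variance $\rho^2/4$.

Let $N\to\infty$ with $h$ and $K$ fixed. By the central limit theorem,

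$$F\to-\ln\mathbb E\,e^{-Ku(G)}. \tag{22}$$

Since $u$ is continuous and has minimum $u(0)=f(h)$, this limit is $Kf(h)+o(K)$ as $K\to\infty$.

Any minimizer of $M$ or $B$ has $D(\mu)\le B(\frac12,\dots,\frac12)\le Kf(h+\rho^2/8)$. By Pinsker's inequality, $\sum_j(\mu_j-\frac12)^2$ therefore stays bounded as $N\to\infty$. It follows that $\langle x\rangle$ stays bounded and that the variance of $x$ tends to $\rho^2/4$. Along any subsequence on which $\langle x\rangle\to c$, the variable $x$ converges in distribution to $c+G$. The function $c\mapsto\mathbb E\,u(c+G)$ is even and convex, so Fatou's lemma gives

$$\liminf_{N\to\infty}\ \min_\mu M\ge K\,\mathbb E\,u(G)=K\,\mathbb E\,f(h+G). \tag{23}$$

As $h\to-\infty$, we have $\mathbb Ef(h+G)/f(h)\to\mathbb Ee^G=e^{\rho^2/8}$, by eq. (3) and dominated convergence. Together with eq. (22) and $B\ge M$, this proves the claims about ratios.

For absolute error, set $h=0$ and take $\phi=\frac12$ in eq. (10). The terms $\phi m_i$ cancel between the two halves of the visible layer. At the minimizers of $B$ we have $\Lambda(t)\to t^2\rho^2/8$ uniformly on $[-1,1]$, because the variance converges and $\sum_j|J_{ij}|^3\to0$. Since $\frac12[\xi^2+(1-\xi)^2]\ge\frac14$,

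$$\liminf_{N\to\infty}\ \min_\mu B\ge K(\ln2+\rho^2/32).$$

Comparison with eq. (22) completes the proof.

## Appendix B. Solutions of the Mean Field Equations

We first prove the upper bounds in Theorem 4. Hold $\xi$ fixed. At a solution, the tangent plane of $D+\sum_ig_i$ at $\mu$ is constant and equal to $B(\mu)$. We evaluate this plane at $\mu^\circ$, term by term. By convexity, the tangent plane of $D$ contributes at most $D(\mu^\circ)$. A unit whose weights all vanish contributes exactly $f(m_i(\mu^\circ))$.

Consider any other unit, and drop its index. The function $\Lambda(t)$ is a sum of terms

$$\ell(\mu_j)=\ln(1-\mu_j+\mu_je^c)-c\mu_j,\qquad c=tJ_j.$$

Each $\ell$ is concave and vanishes at $0$ and $1$. Among its tangent lines, the one at $0$ takes the largest value at $1$, namely $e^c-1-c$. The one at $1$ takes the largest value at $0$, namely $e^{-c}-1+c$. Every tangent line is therefore at most $c^2e^{|c|}/2$ on $[0,1]$. So for $|t|\le1$, every tangent plane of $\Lambda(t)$ is at most $\kappa t^2$ on the unit cube, where $\kappa=e^w\rho^2/2$.

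Let $\phi$ attain the maximum in eq. (10). The gradient of $g$ may be computed with $\phi$ held fixed. Hence its tangent plane at $\mu$, evaluated at $\mu^\circ$, is at most

$$H(\phi)+\phi\,m(\mu^\circ)+\kappa\,[\xi X+(1-\xi)Y],\qquad X=(1-\phi)\xi,\quad Y=\phi(1-\xi). \tag{24}$$

We now use the optimality of $\xi$. Since $\Lambda'(0)=0$ and $\Lambda''>0$, the derivative

$$\frac{\partial g}{\partial\xi}=-(1-\phi)\Lambda'(-\xi)-\phi\Lambda'(1-\xi)$$

is negative at $\xi=0$ and positive at $\xi=1$. It therefore vanishes at the optimum. By the mean value theorem, $X\Lambda''(t_1)=Y\Lambda''(t_2)$ for some $t_1,t_2\in[-\xi,1-\xi]$.

Explicitly, $\Lambda''(t)=\sum_jJ_j^2\nu_j(1-\nu_j)$, where $\nu_j=\sigma(\sigma^{-1}(\mu_j)+tJ_j)$. The logarithmic derivative of $\nu_j(1-\nu_j)$ is $J_j(1-2\nu_j)$, whose magnitude is at most $w$. Thus $X$ and $Y$ are within a factor $e^w$ of each other. As $Y\le\phi$ and $XY\le1/16$,

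$$\xi X+(1-\xi)Y\le e^w\min(X,Y)\le e^w\min(\phi,\tfrac14).$$

Substitute this into eq. (24), use eq. (3), and note that $e^w\kappa=\tilde\rho^2/8$. The unit contributes at most

$$\min\left\{f\big(m(\mu^\circ)+\tilde\rho^2/8\big),\ f\big(m(\mu^\circ)\big)+\tilde\rho^2/32\right\}.$$

Summing over units and using $C(\mu^\circ)\le F$ gives both upper bounds.

For the converse, choose $0<r<\rho$ and $0<\theta<\frac12$ with $e^{\theta r^2}>a$. For even $N$, let $J$ be a vector with entries $\pm r/\sqrt N-\theta r^2/N$, half of them with each sign. Then

$$\sum_jJ_j=-\theta r^2,\qquad\sum_jJ_j^2\to r^2,\qquad\sum_j(e^{J_j}-1)\to(\tfrac12-\theta)r^2$$

as $N\to\infty$. Fix $N$ so large that $\|J\|_2\le\rho$, every $|J_j|\le w$, and the last sum is positive.

Give the hidden units zero bias. Use the $N$ cyclic shifts of $J$ as weight vectors, each for $Z$ visible units with bias $-\frac12\ln Z$. For each unit,

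$$\langle e^z-\tfrac12e^{2z}\rangle\le\langle f(z)\rangle\le\min_\xi g\le\langle e^z\rangle.$$

As $Z\to\infty$, therefore, $B/\sqrt Z$ converges uniformly on the unit cube to

$$\Psi(\mu)=\sum_{i=1}^N\prod_j\left(1-\mu_j+\mu_je^{J_{i+j}}\right),$$

with indices taken modulo $N$. We have $\Psi(0)=N$, and every partial derivative of $\Psi$ at the origin equals $\sum_j(e^{J_j}-1)>0$. The origin is thus the unique minimizer of $\Psi$ on some cube $[0,\delta]^N$, and the minimizers of $B$ on that cube tend to it.

These minimizers have no zero coordinate, because $D$ has slope $-\infty$ there while the other terms of $B$ are Lipschitz. For large $Z$ they are therefore interior local minima of $B$. With $\xi$ fixed at its optimal value, the function $D+\sum_ig_i$ lies above $B$ and touches it at such a point, so the point solves the mean field equations.

At this solution $B=(N+o(1))\sqrt Z$. On the other hand, the state with all hidden units active gives $F\le N\ln2+N\sqrt Z\,e^{-\theta r^2}$. Hence $B>aF$ for large $Z$.

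## Appendix C. Three Layers

To prove Theorem 5, we may decrease $\rho$ to a rational number. Put $\gamma=\sigma(\rho/2)-\frac12>0$. Take a 3SAT formula with $s$ clauses, each on three distinct variables, and with $r\le3s$ variables in all. Let $R=s^{2t}$ for a fixed positive integer $t$.

The top layer has one unit $x_j$ with zero bias for each variable. In the middle layer, $x_j$ has $R$ children with input $\rho(x_j-\frac12)$. Let $y_j$ be their active fraction minus $\frac12$. Given the top layer, $y_j$ has mean $\gamma(2x_j-1)$.

For each clause, let $Y$ be the sum of $y_j$ over its positive literals and of $-y_j$ over its negative literals. The conditional mean of $Y$ is $-3\gamma$ if $x$ violates the clause, and at least $-\gamma$ otherwise. Fix a rational $\gamma'$ within $\gamma/4$ of $2\gamma$. Give the clause $R$ visible units, all instantiated to zero, with input

$$z=-\tfrac12\rho\sqrt R\,(Y+\gamma').$$

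The squared weights of each such unit sum to $3\rho^2/4$.

By Hoeffding's inequality, for any $x$, all the $y_j$ are within $\gamma/12$ of their means except with probability at most $2re^{-R\gamma^2/72}$. When they are, a satisfied clause has $z\le-\rho\gamma\sqrt R/4$ and a violated clause has $z>0$. For a satisfiable formula and large $s$, it follows that

$$P(V)\ge2^{-r}\left(1-2re^{-R\gamma^2/72}-sRe^{-\rho\gamma\sqrt R/4}\right)\ge2^{-r-1}.$$

For an unsatisfiable formula,

$$P(V)\le2re^{-R\gamma^2/72}+2^{-R}.$$

Thus $F=O(s)$ in the first case and $F=\Omega(s^{2t})$ in the second. The network has $n=O(s^{2t+1})$ units. If $t$ is chosen so that $(2t+1)(1-\delta)<2t-1$, the ratio between the two cases exceeds $n^{1-\delta}$ for large $s$, which proves the theorem.
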